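\documentclass{article}

\usepackage[hmargin=3.2cm,vmargin=3.2cm,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\LPoA}{\textsf{LPoA}}
\newcommand{\SPoA}{\textsf{SPoA}}
\DeclareMathOperator{\df}{def}

\title{\bfseries The Price of Ties in Load Balancing with\\ Limited Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much inefficiency ties can cause in singleton congestion games (load balancing with unit jobs and restricted assignment) with affine delay functions. The players arrive one by one, and each performs backward induction over $k$ moves. If the game has no ties, or if every player resolves them by a fixed ranking of the resources, then the total cost is at most $2+\sqrt5$ times the optimum, whatever the value of $k$. If ties may be resolved arbitrarily, then the worst-case ratio is
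\[
\Theta(k^{\alpha}),\qquad \alpha=\tfrac{3-\sqrt5}{2}=0.3819\ldots
\]

In particular, the Sequential Price of Anarchy of these games with $n$ players is $\Theta(n^\alpha)$. The previous bounds were $2+1/e$ from below and $n-1$ from above. Our lower bound needs only identical resources and laminar action sets. For polynomial delay functions with non-negative coefficients and fixed degree $p$, the exponent becomes $p\alpha$.
\end{abstract}

\section{Introduction}

Three rooms contain two printers each, and six people have a document to print. Players $1,2,3$ are visitors and will walk to any printer. Players $4,5,6$ work in the three different rooms and use only the printers there. The cost of a player is the number of documents sent to his printer. In every Nash equilibrium each player has a printer to himself: a shared printer is used by some visitor, who could move to an idle one.

Now let the players choose in the order $1,\dots,6$. Player 2 may find that he cannot do better than to join player 1, although five printers are idle. If he takes the second printer in the room of player 1, then the resident of that room is indifferent and may join him. If he takes a printer in another room, then player 3 may take the printer next to it. This makes the resident of that room indifferent, and again the resident may join player 2. Both threats are credible, since player 3 pays 1 and the resident pays 2 in any case. By symmetry player 1 cannot escape either. So there is a subgame-perfect outcome of total cost 8, while every Nash equilibrium costs 6.

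The damage looks small. A resident will raise a printer only one unit above its neighbour, and he can do so only in his own room. However, a player under threat can be made to help in threatening somebody else. Can such threats accumulate without bound? If so, how fast do they grow with the number of moves that the players anticipate? And do they disappear together with the ties? We answer these questions in this paper.

\paragraph{Our model.}
We use the \emph{$k$-lookahead outcomes} of Groenland and Sch\"afer~\cite{GS}. Each arriving player solves the game formed by himself and his next $k-1$ successors, and plays his part of a subgame-perfect outcome. The \emph{$k$-Lookahead Price of Anarchy} ($k$-\LPoA) compares the total cost of the worst such outcome with the optimum. The corresponding ratio for subgame-perfect outcomes of the whole game is the \emph{Sequential Price of Anarchy} (\SPoA) of Paes Leme, Syrgkanis and Tardos~\cite{PST}. We consider singleton congestion games, in which every player picks one resource from his own set of permitted resources.

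\paragraph{Our results.}
Throughout, affine and polynomial delay functions have non-negative coefficients, and
\[
\alpha=\frac{3-\sqrt5}{2},\qquad \beta=\frac{3+\sqrt5}{2},\qquad\text{so that}\qquad \alpha\beta=1,\quad \alpha+\beta=3 .
\]
\begin{enumerate}
\item For singleton games with affine delays, the worst-case $k$-\LPoA\ is $\Theta(k^\alpha)$ and the worst-case \SPoA\ with $n$ players is $\Theta(n^\alpha)$. This is our main result. The lower bounds hold for identical resources and action sets that are pairwise nested or disjoint. (Theorem~\ref{thm:main}.)

\item This growth is due to ties alone. If the game is generic, or if each player follows a fixed tie-breaking rule, then for affine delays the ratio is at most $2+\sqrt5$ for every $k$. With fixed rules this constant is tight for every $k$. (Theorem~\ref{thm:generic}.)

\item For polynomial delays of fixed degree $p$, the bounds in the first item become $\Theta(k^{p\alpha})$ and $\Theta(n^{p\alpha})$. The bound on the \SPoA\ also holds for the egalitarian social cost. The upper bound on the $k$-\LPoA\ allows each player to have his own lookahead of at most $k$. (Section~\ref{sec:ext}.)
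\end{enumerate}

The exponent has an informal explanation. Suppose that about $L^\beta$ players are needed to threaten a load of $L$. A room needs about $L$ residents to put such a load on one of its resources, and hence about $L$ resources if the optimum is to stay small. Among themselves, these residents can threaten a load that is $a\approx L^{1/\beta}$ above the rest of the room. Visitors can therefore raise an existing threat by $a$ if they first fill the whole room, which uses up about $L^2$ of them. Doing so $L/a$ times takes $L^3/a$ visitors, and so $\beta=3-1/\beta$. The upper bound shows that no system of action sets and no choice of affine delays improves on this recursion.

\paragraph{Related work.}
Groenland and Sch\"afer~\cite{GS} show that ties can make subgame-perfect outcomes unstable. For generic symmetric games on extension-parallel networks, they prove that lookahead outcomes and Nash equilibria coincide. They point to the lack of general techniques for bounding the $k$-\LPoA.

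The closest earlier bounds are those of de Jong and Uetz~\cite{JU}. For singleton games with affine delays they bound the \SPoA\ by $n-1$ from above and, asymptotically, by $2+1/e$ from below. The lower bound is smaller than the Price of Anarchy, which is $5/2$ for these games~\cite{CK,CFKKM}. To our knowledge it was open whether their \SPoA\ is bounded by a constant. Correa, de Jong, de Keijzer and Uetz~\cite{CJKU} prove that the \SPoA\ is unbounded in symmetric network games with linear delays. We share with them the idea of sustaining a bad outcome by punishments that are in turn sustained by punishments. Their players can occupy many resources at once, which is impossible here.

Milchtaich~\cite{Mil} shows that in singleton games, even with player-specific costs, every order of the players admits a subgame-perfect outcome that is a Nash equilibrium. For greedy play ($k=1$) and affine delays, the bound $2+\sqrt5$ is due to Christodoulou, Mirrokni and Sidiropoulos~\cite{CMS}, and Bil\`o and Vinci~\cite{BV} show that it is tight for singleton games. Subgame-perfect scheduling has also been studied for weighted jobs on identical machines~\cite{HY} and on unrelated machines~\cite{PST,CGMMP}, in the latter case also with limited lookahead~\cite{CX}. The large lower bounds for unrelated machines use processing times that depend on the job.

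\section{Lookahead outcomes in singleton games}

We fix notation and recall the solution concepts.

\paragraph{Singleton congestion games.}
A game has players $[n]=\{1,\dots,n\}$ and a finite set $R$ of resources. Player $i$ has a non-empty action set $\A_i\subseteq R$. Resource $r$ has a non-decreasing delay function $d_r:\{1,2,\dots\}\to\mathbb R_{\ge0}$, and we put $d_r(0)=0$. An outcome $A$ specifies $A_i\in\A_i$ for every $i$. If $x_r$ is the \emph{load} of $r$, that is, the number of players on it, then player $i$ pays $c_i(A)=d_{A_i}(x_{A_i})$. In a subgame, the players who have already moved are represented by \emph{initial loads}, which are included in $x$.

An outcome is a \emph{Nash equilibrium} (NE) if no player can lower his cost by changing his action. Every sequence of improving moves is finite~\cite{Ros}, so an NE exists.

\paragraph{$k$-lookahead outcomes.}
The order of play is arbitrary, and we number the players in this order. A \emph{node} $h$ of the game tree is a sequence of actions of the first few players. We write $y(h)$ for its load vector and $P(h)$ for the set of players who have yet to move. The first of them is the \emph{mover} at $h$.

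A \emph{subgame-perfect equilibrium} prescribes at every node an action that minimizes the final cost of the mover, given the prescriptions at later nodes. Its outcome is a \emph{subgame-perfect outcome} (SPO). Equilibria of different subtrees can be combined freely. Hence $A$ is an SPO if and only if $(A_2,\dots,A_n)$ is an SPO of the subgame after $A_1$, and the subgame after any other first move has an SPO in which player 1 pays at least $c_1(A)$. If a game splits into parts with disjoint sets of resources, then SPOs of the parts combine to an SPO of the whole.

\begin{definition}[\cite{GS}]
The \emph{window} of player $i$ in an outcome $A$ is the game played by $i,\dots,\min\{i+k-1,n\}$ with the initial loads given by $A_1,\dots,A_{i-1}$. We call $A$ a \textbf{$k$-lookahead outcome} if every $A_i$ is the first action of some SPO of the window of $i$.
\end{definition}

Every SPO of a game with at most $k$ players is a $k$-lookahead outcome.

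\paragraph{Inefficiency.}
The \emph{utilitarian} social cost is $SC(A)=\sum_i c_i(A)$ and the \emph{egalitarian} social cost is $\max_i c_i(A)$. We use the former unless we say otherwise. The $k$-\LPoA\ of a game is the largest social cost of a $k$-lookahead outcome, over all orders, divided by the minimum social cost. The \SPoA\ is defined in the same way with SPOs.

The \emph{entry delay} $e_i$ of player $i$ is the delay of $A_i$ just after he has joined it. For polynomial delays of degree at most $p$ we have $\sum_{j=1}^x d_r(j)\ge x\,d_r(x)/(p+1)$, and therefore
\begin{equation}\label{eq:entry}
SC(A)\le (p+1)\sum_i e_i .
\end{equation}

\paragraph{Ties.}
A \emph{tie-breaking rule} of player $i$ is a fixed total order on $\A_i$, by which he selects among actions that lead to the same cost. If all players follow such rules, then every window has a unique SPO and there is a unique $k$-lookahead outcome. A game is \emph{generic} if, also when only some of the players are present, no player has the same cost in two outcomes in which he plays different actions. In a generic game the rules are never invoked.

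\section{Affine delay functions}\label{sec:affine}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Over all singleton congestion games with affine delays, the supremum of the $k$-\LPoA\ is $\Theta(k^\alpha)$. Over those with $n$ players, the supremum of the \SPoA\ is $\Theta(n^\alpha)$. Both lower bounds hold with $d_r(x)=x$ for all $r$ and with action sets that are pairwise nested or disjoint.
\end{theorem}

We first show that there is no such growth without ties. We then prove the two halves of Theorem~\ref{thm:main}. The three subsections are independent of each other.

\subsection{Inefficiency of generic games}

Fix tie-breaking rules. For a load vector $y$ write $|y|=\sum_r y_r$. For a set $P$ of players with $|y|+|P|\le n$, let $F(y,P)$ be the load vector of the SPO when the players of $P$ play, in their order, from initial loads $y$.

\begin{proposition}\label{prop:mono}
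If $P\subseteq P'$, then $F(y,P)\le F(y,P')$ coordinatewise. Moreover, if $x=F(y,P)$ and the first player $i$ of $P$ chooses $r$, then $d_r(x_r)\le d_s(x_s+1)$ for all $s\in\A_i$.
\end{proposition}

The second statement is essentially Milchtaich's~\cite{Mil}. The first is what limited lookahead requires, since it implies that no player ever overestimates a final load. We prove both in Appendix~\ref{app}.

\begin{theorem}\label{thm:generic}
Consider a singleton congestion game with affine delays that is generic, or in which all players follow tie-breaking rules. For every $k$, the $k$-lookahead outcome costs at most $2+\sqrt5$ times the optimum. Over games with tie-breaking rules, this constant is best possible for every $k$.
\end{theorem}

\begin{proof}
Let $A$ be the $k$-lookahead outcome and $O$ an optimum, with load vectors $x$ and $o$. Let $y^i$ and $P_i$ be the initial loads and the players of the window of $i$, and let $f^i=F(y^i,P_i)$. By Proposition~\ref{prop:mono},
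\[
f^i=F(y^{i+1},P_i\setminus\{i\})\le f^{i+1}\le\dots\le f^n=x .
\]
The same proposition now gives $e_i\le d_{A_i}(f^i_{A_i})\le d_{O_i}(x_{O_i}+1)$.

The remaining calculation is that of~\cite{CMS}. For non-negative integers $x,o$ we have
\[
2o(x+1)-x\le\alpha x^2+\beta o^2 .
\]
Indeed, with $\varphi=\sqrt\beta$ and $t=2o-x$, this reads $t\le(o/\varphi^2+t/\varphi)^2$. That is clear for $t\le0$. For $t\ge1$ we have $o\ge1$, so the right side is at least $(1+(t-1)/\varphi)^2\ge t$. Together with $2o-x\le\alpha x+\beta o$, we obtain for every affine $d$
\[
x\,d(x)-2\sum_{j=1}^x d(j)+2o\,d(x+1)\le\alpha\,x\,d(x)+\beta\,o\,d(o).
\]
Summing over the resources and using the bound on $e_i$ gives $SC(A)\le\alpha\,SC(A)+\beta\,SC(O)$. Finally, $\beta/(1-\alpha)=2+\sqrt5$.

By~\cite{BV}, there are singleton games with affine delays that have greedy outcomes of ratio arbitrarily close to $2+\sqrt5$. Let each player rank his greedy action first. After each player insert $k-1$ players who can use only a private resource of delay zero. The greedy outcome is then the $k$-lookahead outcome.
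\end{proof}

\subsection{A lower bound for non-generic games}\label{sec:lower}

In this subsection $d_r(x)=x$ for all $r$, and initial loads are arbitrary. All games are \emph{nested}: for $i<j$, either $\A_j\subseteq\A_i$ or $\A_j\cap\A_i=\emptyset$.

A player $i$ on resource $r$ is \emph{content} if $x_r\le x_s+1$ for all $s\in\A_i$. The mover at a node is \emph{$\ell$-threatened} if, for each of his actions $r$, the subgame after he plays $r$ has an SPO in which the load of $r$ is at least $\ell$.

\begin{lemma}\label{lem:spo}
Let $A$ be an outcome of a nested game. Suppose that every player $i$ is content in $A$, or is $c_i(A)$-threatened at the node $(A_1,\dots,A_{i-1})$. Then $A$ is an SPO.
\end{lemma}

\begin{proof}
We use induction on the number of players. It suffices to show that a content first player is $c_1(A)$-threatened. Write $c_1(A)=w+1$ and move him to any $s\in\A_1$. Now all loads in $\A_1$ are at least $w$, and the load of $s$ is at least $w+1$.

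Let the other players make improving moves until none is left. A move that involves $\A_1$ takes place inside $\A_1$, so it leaves a resource of load at least $w+2$. Hence both bounds are preserved. We end in an NE of the subgame after $s$, which is an SPO by induction.
\end{proof}

We will build outcomes by placing the players in an order that differs from the order of play. During such a construction, contentment refers to the current loads. We use two operations.
\begin{itemize}
\item \emph{Raising $r$ to $\ell$.} Place a given set of players according to an NE of the game in which $d_r(x)$ is replaced by $\max\{x,\ell\}$. If the load of $r$ is below $\ell$, add further players to $r$, called \emph{joiners}, until it equals $\ell$. By the equilibrium conditions, all players of the given set are now content.

\item \emph{Pouring a player into $S\subseteq R$.} Place him on a least loaded resource $s$ of $S$. Afterwards every player on $s$ whose action set lies in $S$ is content. Every player not on $s$ keeps his cost, and stays content if he was.
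\end{itemize}

A \emph{block} is a nested game that starts with $N$ players, the \emph{seniors}, who may use all of its resources. The remaining players are its \emph{juniors}. Given a set $H$ of resources and an integer $T$, the \emph{slack} of a node $h$ is
\[
\sigma(h)=j(h)-\sum_{s\in H}\max\{T-y_s(h),0\},
\]
where $j(h)$ is the number of seniors in $P(h)$. One may think of $H$ as a set of holes for which seniors are kept in reserve. The move of a senior onto a resource of $H$ with load below $T$ leaves the slack unchanged. Any other move of a senior lowers it by one.

\begin{definition}
A block with $N$ seniors has \textbf{strength $L$} if the following holds for all initial loads and all $H$ and $T$. Whenever a senior moves at a node $h$ with $\sigma(h)\ge N/2$ and $y_s(h)\ge T-L$ for all $s\notin H$, he is $T$-threatened.
\end{definition}

The next lemma is the recursive step. Earlier deviations may have overloaded most of a room, which can prevent its residents from gaining much. The proof uses that such a room is correspondingly cheap to fill.

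\begin{lemma}\label{lem:step}
Let $a,L$ be positive integers with $a^2\le L$. Let $B'$ be a block with $M\ge4L$ resources, $4L$ seniors and at most $L/2$ juniors. Suppose that $a=1$ or that $B'$ has strength $4a$. Let $B$ be a block that consists of $N\ge 8ML^2/a$ seniors, followed by copies of $B'$ whose resource sets partition its resource set $R$. Then $B$ has strength $L$.
\end{lemma}

\begin{proof}
Fix $H$ and $T$, and put $b=T-L$ and $\tau=4ML/a$. Seniors and juniors are those of $B$ unless we say otherwise. Since $N/2\ge\tau L$, it suffices to prove the following.

\medskip\noindent
\emph{Claim. Let $t\in\{1,\dots,L\}$. If a senior moves at a node $h$ with $\sigma(h)\ge\tau t$ and $y_s(h)\ge b$ for all $s\notin H$, then he is $(b+t)$-threatened.}
\medskip

We use induction on $j(h)$. Put $\ell=b+t$, let the senior play $r$, and let $y$ be the resulting load vector. We may assume $y_r<\ell$. We construct an outcome of the subgame in which $r$ has load at least $\ell$ and to which Lemma~\ref{lem:spo} applies.

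Suppose first that $r\in H$. Then the slack has not changed, so more than $\ell-y_r$ seniors remain. Place all juniors by raising $r$ to $\ell$, with the next seniors as joiners. Pour the other seniors into $R$. Everybody is content, except possibly for joiners who pay $\ell$. The joiners move at nodes of slack $\sigma(h)$, so they are $\ell$-threatened by induction.

Now suppose that $r\notin H$. Then $b+1\le y_r<\ell$, so $t\ge2$ and $\ell-y_r\le L$. Let $R'$ be the resource set of the copy of $B'$ that contains $r$, and call the $4L$ seniors of this copy \emph{locals}. Place all juniors other than the locals by raising $r$ to $\ell$, with the first locals as joiners. Let $U$ be the set of resources in $R'\setminus H$ whose load is now at most $\ell-2a$.

\medskip\noindent
\emph{Case 1: $a=1$ or $|U|<4L/a$.}
Pour the remaining locals into $R'$. Then pour the next seniors, called \emph{fillers}, into $R'$ until all its loads are at least $\ell-1$. Finally pour the other seniors into $R$.

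The number of fillers outside $H$ is at most $ML$ if $a=1$. Otherwise it is at most
\[
|U|L+2aM\le 4L^2/a+2ML/a\le 3ML/a .
\]
In both cases it is at most $\tau-1$. The fillers on $H$ are already accounted for in the slack. Hence there are enough seniors, and every filler moves at a node of slack at least $\tau t-1-(\tau-1)=\tau(t-1)$. By induction he is $(\ell-1)$-threatened. He pays $\ell-1$, unless somebody is poured onto his resource in the last stage, in which case he is content.

The joiners are content. Either the load of $r$ is still $\ell$ while all loads in $R'$ are at least $\ell-1$, or somebody was poured onto $r$. All other players are content by the properties of the two operations.

\medskip\noindent
\emph{Case 2: $a>1$ and $|U|\ge4L/a$.}
Here $B'$ has strength $4a$, and $t\ge2a$ because $U\ne\emptyset$. Pour the next seniors, again called fillers, into $R'$ until all its loads are at least $\ell-2a$. Then pour the remaining locals into $R'$, and finally the other seniors into $R$. Only fillers and joiners can fail to be content.

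There are at most $ML\le\tau a-1$ fillers outside $H$. So there are enough seniors, and every filler moves at a node of slack at least $\tau(t-a)$. By induction he is $(\ell-a)$-threatened. After the filling, the resources of $U$ have room for $a|U|\ge4L$ players up to load $\ell-a$. Hence no poured local lifts a load above $\ell-a$, and every filler pays at most $\ell-a$ or is content.

If somebody is poured onto $r$, then the joiners are content. Otherwise they pay $\ell$, and we use the strength of $B'$. Let $y'$ be the load vector after all seniors of $B$ have moved, and let $n_s$ be the number of juniors of the copy that we placed on $s$. The filling ensures $y'_s+n_s\ge\ell-2a$ for $s\in R'\setminus\{r\}$. Put
\[
H'=\{r\}\cup\{s\in R':y'_s<\ell-4a\}.
\]
For $s\in H'\setminus\{r\}$ we have $n_s>2a$, and so $\ell-y'_s\le 2a+n_s\le2n_s$. Therefore
\[
\sum_{s\in H'}\max\{\ell-y'_s,0\}\le L+2\cdot L/2=2L .
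\]
Thus the first local has slack at least $2L$ in the copy, with respect to $H'$ and $\ell$. The moves of the joiners preserve this slack. Since $B'$ has strength $4a$ and the other copies use different resources, every joiner is $\ell$-threatened.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $C=2^{24}$. Let $L\ge1$, $D\ge2$ and $N\ge CD^2L^\beta$ be powers of two. There is a block of strength $L$ with $N$ seniors, at most $N/8$ juniors and $DN$ resources that has an outcome in which no resource is shared.
\end{lemma}

\begin{proof}
We use induction on $L$. Put $\Lambda=(L/(64CD^2))^\alpha$ and $M=64DL$.

If $\Lambda<4$, let $a=1$ and let $B'$ have $M$ resources, $4L$ seniors and no juniors. Otherwise let $4a$ be the largest power of two not exceeding $\Lambda$. Then $4a<L$ and $C(16D)^2(4a)^\beta\le4L$. So induction, with parameters $4a$, $16D$ and $4L$, provides a block $B'$ of strength $4a$ with $M$ resources, $4L$ seniors and at most $L/2$ juniors.

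In both cases $a>\Lambda/8$ and $a^2\le L$. Since $3-\alpha=\beta$ and $\alpha<2/5$,
\[
\frac{8ML^2}{a}\le\frac{2^{12}DL^3}{\Lambda}=2^{12+30\alpha}D^{1+2\alpha}L^{3-\alpha}\le CD^2L^\beta\le N .
\]
Apply Lemma~\ref{lem:step} with $N/(64L)$ copies of $B'$. The resulting block has $DN$ resources and at most $\frac{N}{64L}\cdot\frac{9L}{2}\le N/8$ juniors. The juniors can be placed on distinct resources, and at least $N$ resources remain for the seniors.
\end{proof}

\begin{proposition}\label{prop:lower}
For every $n$ there are an integer $L=\Omega(n^\alpha)$ and a nested $n$-player game with the following two outcomes: one in which no resource is shared, and an SPO in which at least $n/8$ players are on resources of load $L$.
\end{proposition}

\begin{proof}
For $n<2^{28}$ take $L=1$ and private resources. Otherwise let $N$ be the power of two in $(n/4,n/2]$, and let $L$ be the largest power of two with $4CL^\beta\le N$. Take the block of Lemma~\ref{lem:blocks} with $D=2$, and add players with private resources until there are $n$ players.

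Place the juniors on distinct resources. Place the first $N/2$ seniors in groups of $L$ on unused resources, and give every other player a resource of his own. With $H=\emptyset$ and $T=L$, the definition of strength shows that the first $N/2$ seniors are $L$-threatened. All other players pay 1 and are content. By Lemma~\ref{lem:spo}, this outcome is an SPO.
\end{proof}

This gives $\SPoA=\Omega(n^\alpha)$, and the game with $k$ players gives $k\text{-}\LPoA=\Omega(k^\alpha)$. The latter bound also holds for any number $n\ge k$ of players. To see this, play $\lfloor n/k\rfloor$ disjoint copies one after another and give the remaining players private resources.

\subsection{A matching upper bound}\label{sec:upper}

We now allow arbitrary action sets. We assume only that the delays are \emph{subadditive}, meaning $d_r(x+x')\le d_r(x)+d_r(x')$. Affine delays have this property.

The idea is to walk down the game tree and make players deviate to lightly loaded resources, so that the threats against them have to be carried out. We show that a high threat forces many players to act along one such walk. The resources fill up during the walk, so we need to keep track of who still has somewhere to go.

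A player $i$ \emph{touches} $Z\subseteq R$ if $\A_i\cap Z\neq\emptyset$. Let $P$ be a set of players and $u$ a vector of non-negative integer \emph{capacities}. Consider assigning the players of $P$ that touch $Z$ to permitted resources in $Z$, with at most $u_r$ players on each $r$. The \emph{deficiency} $\df(P,Z,u)$ is the least number of them that must be left unassigned. It does not increase when a player is removed, and it increases by at most one when a capacity drops by one.

\begin{lemma}\label{lem:hall}
\leavevmode
\begin{enumerate}
\item[(a)] If $\df(P,Z,u)\le m$, then there is a set $Z^*\subseteq\{r\in Z:u_r\ge1\}$ with $\df(P,Z^*,2u)=0$ such that at most $2m$ players of $P$ touch $Z$ but not $Z^*$.
\item[(b)] If $i\in P$ touches $Z$, then $i$ touches some $Z'\subseteq Z$ with $\df(P,Z',u)=0$, or else $\df(P\setminus\{i\},Z,u)=\df(P,Z,u)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
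For $Y\subseteq Z$ let $\pi(Y)$ be the number of $i\in P$ with $\emptyset\ne\A_i\cap Z\subseteq Y$, and let $u(Y)=\sum_{r\in Y}u_r$. By the defect form of Hall's theorem,
\[
\df(P,Z,u)=\max_{Y\subseteq Z}\,\bigl(\pi(Y)-u(Y)\bigr).
\]
If $Y$ is a maximizer, then $\pi(Y\cup Y')-\pi(Y)\le u(Y')$ for all $Y'\subseteq Z\setminus Y$. This is Hall's condition for $Z\setminus Y$, so $\df(P,Z\setminus Y,u)=0$.

For (a), let $Y$ be an inclusion-wise maximal maximizer of $\pi(Y)-2u(Y)$ and put $Z^*=Z\setminus Y$. The set $Y$ contains all resources of $Z$ with capacity zero. From $2u(Y)\le\pi(Y)\le u(Y)+m$ we get $\pi(Y)\le2m$.

For (b), we are done if $i$ touches $Z\setminus Y$ for some maximizer $Y$ of $\pi(Y)-u(Y)$. Otherwise $i$ is counted in $\pi(Y)$ for every maximizer, and removing him lowers the maximum by one.
\end{proof}

Fix a subgame-perfect equilibrium of a game with arbitrary initial loads. The \emph{value} $v(h)$ of a node is the final cost of its mover when the equilibrium is followed from $h$. A move $r$ at $h$ is \emph{admissible} if $d_r(y_r(h)+1)\le v(h)$. Equilibrium moves are admissible. A \emph{play from $h$} is a path of admissible moves from $h$ to a leaf. A \emph{$Z$-node} is a node whose mover touches $Z$. We use subgame perfection in the following form.
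\begin{itemize}
\item[$(\ast)$] If the mover at $h$ plays $r$ and the equilibrium is followed afterwards, then the final delay of $r$ is at least $v(h)$. In particular, every later player who joins $r$ on this path does so at a node of value at least $v(h)$.
\end{itemize}

\begin{proposition}\label{prop:many}
There is an absolute constant $\gamma>0$ with the following property. Let $h_0$ be a node, $Z_0\subseteq R$, $u$ a capacity vector, $b\ge0$ and $\theta,L>0$. Suppose that
\begin{enumerate}
\item[(i)] $d_r(y_r(h_0))\le b$ and $d_r(u_r)\le\theta$ for all $r\in Z_0$;
\item[(ii)] $\df(P(h_0),Z_0,u)=0$;
\item[(iii)] some play from $h_0$ contains a $Z_0$-node of value at least $b+L\theta$.
\end{enumerate}
Then some play from $h_0$ contains at least $\gamma L^\beta$ $Z_0$-nodes of value greater than $b$.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ and then $\gamma>0$ so small that
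\[
\varepsilon\le\tfrac1{32},\qquad (28\varepsilon)^\alpha\le\tfrac18,\qquad \gamma\le\varepsilon^2,\qquad 14^\alpha\gamma^{1-\alpha}\varepsilon^{\alpha-2}\le\tfrac18 .
\]
We use induction on $\lceil L\rceil$, for all choices of the other data at once. For $L\le1$ the node in (iii) suffices. Let $L>1$, and suppose towards a contradiction that every play from $h_0$ contains fewer than $\gamma L^\beta$ $Z_0$-nodes of value greater than $b$. From now on all nodes lie on plays from $h_0$.

For $r\in Z_0$, let $z_r(h)$ be the number of moves onto $r$ between $h_0$ and $h$ that have entry delay greater than $b$. By admissibility, these moves are made at $Z_0$-nodes of value greater than $b$. They are the last $z_r(h)$ moves onto $r$. Hence
\begin{equation}\label{eq:z}
\sum_{r\in Z_0}z_r(h)<\gamma L^\beta\qquad\text{and}\qquad d_r\bigl(y_r(h)-z_r(h)\bigr)\le b .
\end{equation}

\medskip\noindent
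\emph{Step 1: $L$ is large.}
Let $h$ be the node in (iii). By (ii), its mover has an action $r\in Z_0$ with $u_r\ge1$, so that $d_r(1)\le\theta$. If $r$ is not admissible at $h$, then \eqref{eq:z} and subadditivity give $z_r(h)+1\ge L$. If $r$ is admissible, play it and follow the equilibrium. By $(\ast)$ we reach a leaf with $z_r\ge L$. Counting $h$ itself in the first case, we find in both cases a play with at least $L$ $Z_0$-nodes of value greater than $b$. So $L<\gamma L^\beta$, which gives
\begin{equation}\label{eq:large}
1/\gamma<L^{\beta-1}\le L^2 .
\end{equation}
In particular $\varepsilon L\ge1$. Put $q=\lceil\varepsilon L\rceil$, so that $\varepsilon L\le q\le2\varepsilon L\le L/16$.

\medskip\noindent
\emph{Step 2: residual capacities.}
We let $r\in Z_0$ lose one unit of capacity for every $q$ moves counted by $z_r$. Define
\[
u_r(h)=\max\{u_r-\lfloor z_r(h)/q\rfloor,0\},\qquad \mu(h)=\sum_{r\in Z_0}\bigl(u_r-u_r(h)\bigr),
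\]
and write $\df_h(Z)=\df(P(h),Z,u(h))$ for $Z\subseteq Z_0$. Each move increases $\mu$ by zero or one, and $\mu(h)\le\gamma L^\beta/q$ by \eqref{eq:z}. If $u_r(h)\ge1$, then $z_r(h)+1\le qu_r$. So \eqref{eq:z} and subadditivity show that
\begin{equation}\label{eq:light}
u_r(h)\ge1\quad\Longrightarrow\quad d_r\bigl(y_r(h)+1+j\bigr)\le b+(q+j)\theta\quad\text{for all }j\ge0 .
\end{equation}

We track a level that drops at a fixed rate as capacity is lost:
\[
\ell(h)=b+\theta\bigl(L-\rho q-\rho\mu(h)\bigr),\qquad\text{where }\rho=2(14/\gamma)^\alpha q^{\alpha-1}.
\]
The rate is chosen so that, by $\alpha\beta=1$,
\begin{equation}\label{eq:rate}
\gamma(\rho m/2)^\beta=14\,(q^{\alpha-1}m)^\beta\ge14m\qquad\text{for all }m\ge q .
\end{equation}
By \eqref{eq:large} we have $\rho q=2(14q/\gamma)^\alpha\le2(28\varepsilon)^\alpha L\le L/4$. Since $\alpha+\beta=3$, we also have
\[
\rho\mu(h)\le2\cdot14^\alpha\gamma^{1-\alpha}q^{\alpha-2}L^\beta\le2\cdot14^\alpha\gamma^{1-\alpha}\varepsilon^{\alpha-2}L\le L/4 .
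\]
Consequently, at every node,
\begin{equation}\label{eq:level}
\ell(h)\ge b+\theta L/2\ge b+8q\theta .
\end{equation}

\medskip\noindent
\emph{Step 3: checkpoints.}
A \emph{checkpoint} is a triple $(h,Z,m)$, with $Z\subseteq Z_0$ and an integer $m\ge q$, such that $\df_h(Z)\le m$ and some play from $h$ contains at least $7m$ $Z$-nodes of value at least $\ell(h)$.

The triple $(h_0,Z_0,q)$ is a checkpoint. This follows from \eqref{eq:rate} and the induction hypothesis, applied with $\ell(h_0)$, $2\theta$ and $\rho q/2\le L/8$ in place of $b$, $\theta$ and $L$.

Let $(h,Z,m)$ be a checkpoint with $h$ as deep in the game tree as possible. Fix a play that witnesses it, and \emph{mark} its $Z$-nodes of value at least $\ell(h)$. We find a deeper checkpoint.

\medskip\noindent
\emph{Case 1: the mover at some marked node $g$ touches a set $Z'\subseteq Z$ with $\df_g(Z')=0$.}
He then has an action $r\in Z'$ with $u_r(g)\ge1$. By \eqref{eq:light} and \eqref{eq:level} this move is admissible. Let $g'$ be the node it leads to, and follow the equilibrium from $g'$.

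By $(\ast)$, the final delay of $r$ is at least $v(g)\ge\ell(h)\ge b+8q\theta$. By \eqref{eq:light}, at least $7q$ further players join $r$. They do so at $Z'$-nodes of value at least $v(g)\ge\ell(g')$. Also $\df_{g'}(Z')\le1\le q$. So $(g',Z',q)$ is a deeper checkpoint.

\medskip\noindent
\emph{Case 2: there is no such marked node.}
By Lemma~\ref{lem:hall}(b), removing the mover at a marked node lowers the deficiency of $Z$ by one. So if $g$ is a node or the leaf of the play, and $j$ marked nodes precede it, then
\[
0\le\df_g(Z)\le m+\bigl(\mu(g)-\mu(h)\bigr)-j .
\]
At the leaf $j\ge7m$, so the play has a first node $h^+$ with $\mu(h^+)=\mu(h)+m$. There $\df_{h^+}(Z)\le2m$ and $j\le2m$. Thus at least $5m$ marked nodes lie at or after $h^+$.

Lemma~\ref{lem:hall}(a) gives a set $Z^*\subseteq Z$ on which $u(h^+)\ge1$, with $\df(P(h^+),Z^*,2u(h^+))=0$, such that at most $4m$ of the remaining players touch $Z$ but not $Z^*$. Hence one of the remaining marked nodes is a $Z^*$-node. Its value is at least
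\[
\ell(h)=\ell(h^+)+(\rho m/2)\cdot2\theta .
\]
Apply the induction hypothesis to $h^+$, $Z^*$ and $2u(h^+)$, with $\ell(h^+)$, $2\theta$ and $\rho m/2$ in place of $b$, $\theta$ and $L$. Condition (i) holds by \eqref{eq:light}, \eqref{eq:level} and subadditivity. The hypothesis is available because $\rho m/2\le\rho\mu(h^+)/2\le L/8$. By \eqref{eq:rate}, some play from $h^+$ contains at least $14m$ $Z$-nodes of value greater than $\ell(h^+)$. So $(h^+,Z,2m)$ is a deeper checkpoint.

\medskip
Both cases contradict the choice of $h$.
\end{proof}

A play contains only one node per player, so we obtain a bound on individual costs.

\begin{corollary}\label{cor:cost}
Consider a singleton game with subadditive delays and at most $k$ players. If (i) and (ii) hold at the root, then in every SPO each player who touches $Z_0$ pays at most $b+\theta(k/\gamma)^\alpha$.
\end{corollary}

We apply this bound to all windows and at all scales $\theta$.

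\begin{lemma}\label{lem:sum}
Let $A$ be a $k$-lookahead outcome of a singleton game with subadditive delays, and let $O$ be any outcome. Let $x$ and $o$ be their load vectors, and put $K=2(k/\gamma)^\alpha$. For every $p\ge1$,
\[
\sum_i e_i^{\,p}\le2^{p+1}\sum_r o_r\bigl(K^p d_r(o_r)^p+d_r(x_r)^p\bigr).
\]
\end{lemma}

\begin{proof}
Put $t_r=\max\{d_r(o_r),d_r(x_r)/K\}$. Given $\theta>0$, let $Z=\{r:t_r\le\theta\}$ and let $m$ be the number of players with $O_i\notin Z$. If $m'$ of these players touch $Z$, then $O$ shows that $\df([n],Z,o)\le m'$. By Lemma~\ref{lem:hall}(a) there is a set $Z^*\subseteq Z$ with $\df([n],Z^*,2o)=0$ that is touched by all but at most $(m-m')+2m'\le2m$ players.

Let $i$ touch $Z^*$. The initial loads of his window are at most $x$. So (i) and (ii) hold there for $Z^*$ and capacities $2o$, with $K\theta$ and $2\theta$ in place of $b$ and $\theta$. By Corollary~\ref{cor:cost}, his cost in any SPO of the window is at most $2K\theta$. Hence so is $e_i$. We have shown that
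\[
|\{i:e_i>2K\theta\}|\le2\,|\{i:t_{O_i}>\theta\}|\qquad\text{for all }\theta>0 .
\]
Multiplying by $p\theta^{p-1}$ and integrating gives $\sum_i e_i^{\,p}\le2(2K)^p\sum_r o_rt_r^p$, which implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds were shown in Section~\ref{sec:lower}. For a polynomial $d$ of degree at most $p$ and for $0<\delta\le1$, we have
\begin{equation}\label{eq:young}
o\,d(x)\le\delta\,x\,d(x)+\delta^{-p}\,o\,d(o).
\end{equation}
The first term suffices if $o\le\delta x$, and the second suffices otherwise.

Let $A$ be a $k$-lookahead outcome and $O$ an optimum. Take $p=1$ and $\delta=1/16$. Then \eqref{eq:entry}, Lemma~\ref{lem:sum} and \eqref{eq:young} give
\[
\tfrac12SC(A)\le4K\,SC(O)+\tfrac14SC(A)+64\,SC(O).
\]
Hence $SC(A)\le(16K+256)\,SC(O)$, where $K=O(k^\alpha)$. The case $k=n$ covers all SPOs.
\end{proof}

\section{Extensions}\label{sec:ext}

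\subsection{Polynomial delays and egalitarian social cost}

Subgame-perfect outcomes depend only on comparisons between costs. They do not change when the same increasing function is applied to all delays, and this carries our bounds over to polynomials.

\begin{theorem}\label{thm:poly}
Fix an integer $p\ge1$. Over all singleton congestion games with polynomial delays of degree at most $p$, the supremum of the utilitarian $k$-\LPoA\ is $\Theta(k^{p\alpha})$. Over those with $n$ players, the supremum of the \SPoA\ is $\Theta(n^{p\alpha})$, for both the utilitarian and the egalitarian social cost.
\end{theorem}

\begin{proof}
For the lower bounds, use Proposition~\ref{prop:lower} with $d_r(x)=x^p$.

For the upper bounds, write $d_r(x)=\sum_{j=0}^p a_jx^j$ for $x\ge1$. Then $d_r(x)^{1/p}$ is the $p$-norm of the vector $(a_j^{1/p}x^{j/p})_j$. Its coordinates are subadditive, so $d_r^{1/p}$ is subadditive by Minkowski's inequality. Apply Lemma~\ref{lem:sum} to the delays $d_r^{1/p}$. Together with \eqref{eq:entry} and \eqref{eq:young} for the original delays, this gives
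\[
\frac{SC(A)}{p+1}\le2^{p+1}\bigl((K^p+\delta^{-p})\,SC(O)+\delta\,SC(A)\bigr).
\]
The choice $\delta=2^{-p-2}/(p+1)$ proves the utilitarian bounds.

Now let $O$ minimize the egalitarian social cost, and let $\theta>0$ satisfy $\theta^p\ge\max_i c_i(O)$. Apply Corollary~\ref{cor:cost} to the delays $d_r^{1/p}$ with $Z_0=R$, $b=0$ and the load vector of $O$ as capacities. It shows that in every SPO of the original game, each player pays at most $\theta^p(n/\gamma)^{p\alpha}$.
\end{proof}

\subsection{Heterogeneous lookahead}

Groenland and Sch\"afer~\cite{GS} suggest letting the lookahead depend on the player. The proof of Lemma~\ref{lem:sum} treats each window separately and uses only that it has at most $k$ players.

\begin{corollary}
Consider a singleton congestion game with polynomial delays of fixed degree at most $p$, in which each player $i$ uses his own lookahead $k_i\le k$. Every resulting outcome has utilitarian social cost $O(k^{p\alpha})$ times the optimum.
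\end{corollary}

\section{Future work}

Our lower bound lets the players with large action sets move first. We do not know how much of the inefficiency survives when the order is uniformly random. We have also made no attempt to optimize constants, and the smallest singleton game with affine delays whose \SPoA\ exceeds $5/2$ remains to be found.

The proof of Theorem~\ref{thm:generic} relies on each window ending no earlier than the previous one. This can fail when the lookahead depends on the player. We leave open whether the ratio of generic games is still bounded by a constant in that case.

\begin{thebibliography}{99}

\bibitem{BV} V.~Bil\`o and C.~Vinci. The impact of selfish behavior in load balancing games. arXiv:2202.12173, 2022. Preliminary version in \emph{Proc.\ ESA}, 2017.

\bibitem{CFKKM} I.~Caragiannis, M.~Flammini, C.~Kaklamanis, P.~Kanellopoulos and L.~Moscardelli. Tight bounds for selfish and greedy load balancing. \emph{Algorithmica} 61, 2011.

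\bibitem{CGMMP} C.~Chen, P.~Giessler, A.~Mamageishvili, M.~Mihal\'ak and P.~Penna. Sequential solutions in machine scheduling games. arXiv:1611.04159.

\bibitem{CX} C.~Chen and Y.~Xu. The curse of rationality in sequential scheduling games. arXiv:2009.03634, 2020.

\bibitem{CK} G.~Christodoulou and E.~Koutsoupias. The price of anarchy of finite congestion games. In \emph{Proc.\ STOC}, 2005.

\bibitem{CMS} G.~Christodoulou, V.~S.~Mirrokni and A.~Sidiropoulos. Convergence and approximation in potential games. \emph{Theoretical Computer Science} 438, 2012.

\bibitem{CJKU} J.~Correa, J.~de Jong, B.~de Keijzer and M.~Uetz. The inefficiency of Nash and subgame perfect equilibria for network routing. \emph{Mathematics of Operations Research} 44(4):1286--1303, 2019.

\bibitem{GaSh} D.~Gale and L.~S.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 1962.

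\bibitem{GS} C.~Groenland and G.~Sch\"afer. The curse of ties in congestion games with limited lookahead. arXiv:1804.07107, 2018.

\bibitem{HY} R.~Hassin and U.~Yovel. Sequential scheduling on identical machines. \emph{Operations Research Letters} 43, 2015.

\bibitem{HM} J.~W.~Hatfield and P.~R.~Milgrom. Matching with contracts. \emph{American Economic Review} 95, 2005.

\bibitem{JU} J.~de Jong and M.~Uetz. The sequential price of anarchy for atomic congestion games. In \emph{Proc.\ WINE}, 2014.

\bibitem{Mil} I.~Milchtaich. Crowding games are sequentially solvable. \emph{International Journal of Game Theory} 27, 1998.

\bibitem{PST} R.~Paes Leme, V.~Syrgkanis and \'E.~Tardos. The curse of simultaneity. In \emph{Proc.\ ITCS}, 2012.

\bibitem{Ros} R.~W.~Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory} 2, 1973.

\end{thebibliography}

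\appendix

\section{Missing proof of Section~\ref{sec:affine}}\label{app}

We prove Proposition~\ref{prop:mono} by computing $F(y,P)$ with a deferred acceptance procedure in the style of Gale and Shapley~\cite{GaSh}. The last step adapts the usual argument that such procedures are strategy-proof (see~\cite{HM}). We write $\mathbf 1_r$ for the unit vector of resource $r$.

\paragraph{Bids.}
The \emph{list} of player $i$ consists of all pairs $(r,x)\in\A_i\times[n]$. It is sorted by increasing $d_r(x)$, then by his tie-breaking rule, and then by increasing $x$. Thus $(r,x)$ precedes $(r,x+1)$. In backward induction, he chooses the action $r$ for which the pair formed by $r$ and its final load comes first on the list.

A \emph{bid} is a triple $(i,r,x)$. Given initial loads $y$ and a set $W$ of bids, the bid $(i,r,x)$ is \emph{beaten} if
\begin{equation}\label{eq:beaten}
y_r+|\{j<i:(j,r,x)\in W\}|+|\{j>i:(j,r,x+1)\in W\}|\ge x .
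\end{equation}
A player \emph{wins} $r$ if $W$ contains an unbeaten bid of his on $r$. The \emph{height} $\eta_r$ is the largest $x\ge0$ with $y_r+|\{j:(j,r,x)\in W\}|\ge x$. It is non-decreasing in $W$.

In all sets $W$ that we consider, the bids of a player $i$ on $r$ are $(i,r,1),\dots,(i,r,w_i)$ for some $w_i\ge0$. Sort the bidders on $r$ by decreasing $w_i$, with earlier players first in case of equality. If the top bid of a player is beaten, then so are his lower bids. Hence the player $i$ in position $m$ wins $r$ if and only if $y_r+m\le w_i$. We conclude:
\begin{itemize}
\item[$(\dagger)$] The winners of $r$ are the first $\eta_r-y_r$ bidders. They have $w_i\ge\eta_r$, and all other bidders have $w_i\le\eta_r$.
\end{itemize}

\paragraph{The procedure.}
A \emph{run} for $(y,P)$ starts with $W=\emptyset$. As long as some player of $P$ wins nothing and has not exhausted his list, one such player bids his next pair. Beaten bids stay beaten, so nobody ever wins two resources. By $(\dagger)$, the heights therefore always sum to $|y|$ plus the number of winning players. A bid $(i,r,n)$ cannot be beaten, so in the end every player who uses his full list wins.

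We need the following \emph{comparison principle}. Let $Q$ be a set of players who use their full lists in a run. Let $(y',W')$ be a state in which each player of $Q$ has bid an initial part of his list and wins some resource. Suppose that, for every bid of a player in $Q$, the initial loads and the players outside $Q$ together contribute at least as much to \eqref{eq:beaten} in $(y',W')$ as at any time of the run. Then all bids made by $Q$ in the run lie in $W'$. Indeed, consider the first bid that does not. The earlier bids of that player are exactly his bids in $W'$. They are all beaten in the run, and hence in $(y',W')$, which is a contradiction.

Taking $Q=P$, we see that the final set of bids does not depend on the order of bidding, and that it grows with $P$. So the vector $X(y,P)$ of final heights is well defined, is non-decreasing in $P$, and sums to $|y|+|P|$.

\paragraph{Proof of Proposition~\ref{prop:mono}.}
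We show $F(y,P)=X(y,P)$ by induction on $|P|$. Both sides equal $y$ if $P=\emptyset$. Otherwise let $i$ be the first player of $P$ and put $Q=P\setminus\{i\}$. Let $W$ be the final set of bids, let $x=X(y,P)$, and let $r$ be the resource that $i$ wins. His last bid is on $r$, and $(i,r,x_r)\in W$ by $(\dagger)$.

Delete the bids of $i$ from $W$ and add one to $y_r$. By $(\dagger)$ and the criterion $y_s+m\le w_j$ for winning a resource $s$, every other player wins exactly what he won before, and the heights remain $x$. The comparison principle gives $X(y+\mathbf 1_r,Q)\le x$. The two vectors have the same sum, so they are equal. By induction, playing $r$ leads to the load vector $x$.

Now let $s\in\A_i\setminus\{r\}$. By induction, playing $s$ leads to load $t=X(y+\mathbf 1_s,Q)_s$ on $s$. We claim that $(i,s,t)\notin W$. Suppose otherwise. Perform the run for $(y,P)$ so that $i$ bids only when nobody else can, and let $W^0$ be the set of bids just before his last bid. Then $W^0$ contains $(i,s,1),\dots,(i,s,t)$. In $W^0$ every player of $Q$ wins and $i$ does not, so the heights sum to $|y|+|Q|$.

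Perform a second run for $(y,P)$ in which the list of $i$ is only $(s,1),\dots,(s,t)$. Let $W^1$ be its final set of bids. By comparison $W^1\subseteq W^0$, so the heights of $W^1$ sum to at most $|y|+|Q|$. Since all players of $Q$ win in $W^1$, player $i$ does not. Hence he has exhausted his short list and $(i,s,t)$ is beaten. As $i$ is the first player, this means
\[
y_s+|\{j\in Q:(j,s,t+1)\in W^1\}|\ge t .
\]
An extra unit of initial load on $s$ contributes at least as much to \eqref{eq:beaten} as the bids of $i$ in $W^1$. So, by comparison, the bids of $Q$ in $W^1$ are also made in the run for $(y+\mathbf 1_s,Q)$. It follows that $X(y+\mathbf 1_s,Q)_s\ge t+1$, a contradiction.

Thus $(r,x_r)$ precedes $(s,t)$ on the list of $i$. Since this holds for every $s\ne r$, he plays $r$, and $F(y,P)=x$. The monotonicity of $F$ now follows from that of $X$.

Finally, $i$ wins no $s\ne r$, so $(i,s,x_s+1)\notin W$ by $(\dagger)$. Hence $(r,x_r)$ precedes $(s,x_s+1)$ on his list, which gives $d_r(x_r)\le d_s(x_s+1)$. For $s=r$ this inequality holds because $d_r$ is non-decreasing. \qed

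\end{document}
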